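# Controllability of complex networks: approximability of input node placement under a fixed bound on the longest control chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping every node of a network within $\ell$ steps of an input node is a structural heuristic for lowering control energy. Finding the fewest inputs that achieve this together with structural controllability is known to be NP-hard. For every fixed $\ell\ge1$, we classify this problem on all minor-closed classes of underlying graphs. It is solvable in linear time if the class omits a planar graph. Otherwise it is NP-hard, but it has an efficient approximation scheme as long as the class omits an apex graph. On apex graphs it has no approximation scheme unless P = NP. Every class with an excluded minor nevertheless admits a polynomial-time $(1+1/e+\epsilon)$-approximation for each fixed $\epsilon>0$, and no constant below $1+1/e$ works for all such classes unless P = NP. For unrestricted networks with $N$ nodes, the approximation threshold is $\ln N$. We also show that deciding whether the constraint requires any additional input is NP-complete, even for planar acyclic networks.

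## 1 Introduction

A central question of network control is how much the wiring diagram of a system reveals about our ability to steer it. Structural controllability gives a precise answer for linear dynamics: whether a set of input nodes suffices depends only on matchings and reachability [1, 2]. A smallest such set may, however, need very large control energy. Shortening the longest control chain (LCC), the greatest distance from the input set to a node, has been observed to reduce this energy [3].

Alizadeh, Pósfai and Ghasemi [4] therefore asked for a smallest input set that ensures structural controllability and has LCC at most $\ell$. Their theorem states that the decision problem is NP-complete. Its proof takes $\ell=1$ and puts a self-loop on every node, which makes the matching condition vacuous and leaves the dominating set problem. The theorem does not say how closely the optimum can be approached, which network structures help, or whether the matching condition adds any difficulty of its own.

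In this paper, we address these questions for every fixed $\ell$ and every minor-closed class of underlying graphs. The main result concerns networks that exclude a fixed minor. Dominating set has an approximation scheme on all such classes [5], and maximum matching is solvable exactly. We show that their combination has a barrier at $1+1/e\approx1.368$. Every larger ratio is achievable on every such class, and every smaller ratio is NP-hard on some such class. Unless P = NP, approximation schemes are lost as soon as one extra node is added to planar networks.

Section 2 reviews the model and earlier work, and Sec. 3 states the classification. We develop the algorithms in Sec. 4, prove the lower bounds in Sec. 5, and discuss what remains open in Sec. 6. The Supplementary Information contains two longer proofs and a result for unbounded $\ell$.

## 2 Problem setup and background

Let $G=(V,E)$ be a directed network with $N\ge1$ nodes, possibly with self-loops. It describes the nonzero pattern of $\mathbf A$ in the system $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\mathbf u$, and each control signal acts on a single *input node*. A *matching* is a set of links with distinct tails and distinct heads; its heads are the *matched* nodes. An input set $S$ ensures structural controllability exactly when all nodes are reachable from $S$ and some matching matches all nodes outside $S$ [1, 2].

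Without an LCC constraint, a smallest such set can be found in polynomial time [6, 7], in contrast to the version with numerically specified link weights [8]. Additional requirements change this. Han, Cheng and Zhang [9] prove NP-hardness when the structural controllability index is bounded, and Wang and Dong [10] give a $3/2$-approximation for the NP-hard problem of tolerating one actuator failure. Both requirements differ from the LCC constraint. For the latter, Ref. [4] gives an integer program and a leaf-removal heuristic, and we know of no later refinement of its complexity theorem.

We describe network structure through the *underlying graph* $\bar G$, obtained by ignoring directions, self-loops and multiplicities. A *minor* of a graph arises by deleting vertices and edges and by contracting edges. A minor-closed class that omits some graph excludes some complete graph $K_h$ as a minor. An *apex graph* becomes planar after deleting at most one vertex. An *$r$-cover* of an undirected graph is a vertex set within distance $r$ of every vertex.

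Our algorithms use five known results.

- **(T1)** Graphs excluding a fixed planar minor have bounded treewidth [11].
- **(T2)** In a network of bounded treewidth, possibly with marked nodes, a smallest node set satisfying a fixed monadic second-order formula can be found in linear time. The formula may quantify over nodes, links and sets of either [12–14].
- **(T3)** A graph with an $r$-cover of size $k$ has treewidth $O(\sqrt k)$ in each of two cases: $r=0$ and the graph excludes a fixed minor [15]; or $r$ is fixed and the graph excludes a fixed apex minor [16, 17].
- **(T4)** For a graph of treewidth $w$, a tree decomposition of width $O(w\log(w+2))$ can be found in polynomial time [18].
- **(T5)** Given a vertex order, let $\mathrm{WR}_r(v)$ be the set of vertices $x$ joined to $v$ by a path of length at most $r$ on which $x$ is least. For all fixed $h$ and $r$ there is a constant $w$ such that any $K_h$-minor-free graph can be ordered in polynomial time with $|\mathrm{WR}_r(v)|\le w$ for all $v$ [19].

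## 3 Complexity of the LCC-constrained minimum input problem

We say that $v$ *dominates* $w$ if a directed path of length at most $\ell$ leads from $v$ to $w$. In particular, each node dominates itself. Following Ref. [4], a set $S\subseteq V$ is *valid* if it meets two conditions.

- **Matching condition:** some matching matches every node outside $S$. After discarding the links that point into $S$, its unmatched nodes are exactly $S$.
- **Domination condition:** every node is dominated by a node of $S$.

Let $N_{\rm i}(\ell)$ be the minimum size of a valid set, and let $N_{\rm i}(\infty)$ be the minimum when paths of any length are allowed. The *cost* of the constraint is $C(\ell)=(N_{\rm i}(\ell)-N_{\rm i}(\infty))/N$. If $N_{\rm M}$ is the number of nodes left unmatched by a maximum matching and $N_{\rm DS}$ is the minimum size of a dominating set, then

$$\max\{N_{\rm M},N_{\rm DS}\}\le N_{\rm i}(\ell)\le N_{\rm M}+N_{\rm DS}.\tag{1}$$

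These bounds guarantee only a factor of 2 when the two conditions are solved separately, even if both are solved exactly.

To do better we use the known matroid form of the matching condition (see, for example, Ref. [10]). Let $\nu(X)$ be the largest number of nodes of $X$ matched by one matching. This is the rank function of a transversal matroid, whose dual has rank function

$$\rho(X)=|X|+\nu(V\setminus X)-\nu(V).$$

Hence $\rho$ is integer-valued, nondecreasing and submodular, and adding a node raises it by at most one [20]. It is computable by bipartite matching, with $\rho(\emptyset)=0$ and $\rho(V)=N_{\rm M}$.

Any dominating set $X$ can be *completed* to a valid set: match as many nodes of $V\setminus X$ as possible and add the others to $X$. The resulting size is

$$\kappa(X)=N-\nu(V\setminus X)=N_{\rm M}+|X|-\rho(X).\tag{2}$$

We use Eq. (2) to define $\kappa$ for all node sets. Then $\kappa(X)=|X|$ whenever $X$ contains a valid set, and

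$$\kappa(X)\le\kappa(X\cup Y)\le\kappa(X)+|Y|.\tag{3}$$

**Theorem 1.** *Fix an integer $\ell\ge1$ and a minor-closed graph class $\mathcal F$, and consider networks with $\bar G\in\mathcal F$.*

*(i) If $\mathcal F$ omits some planar graph, a minimum valid set can be found in linear time.*

*(ii) If $\mathcal F$ contains all planar graphs but omits some apex graph, then for every $\epsilon>0$ a valid set of size at most $(1+\epsilon)N_{\rm i}(\ell)$ can be found in time $f(\epsilon)N^{O(1)}$, for some function $f$. Exact solution is NP-hard: deciding whether $C(\ell)=0$ is NP-complete, even for planar acyclic networks.*

*(iii) If $\mathcal F$ contains all apex graphs but omits some graph, the following hold.*

- *(a) For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a valid set $S$ with*
$$|S|\le(1+\epsilon)N_{\rm i}(\ell)+\frac{N_{\rm M}}{e}\le\Big(1+\frac1e+\epsilon\Big)N_{\rm i}(\ell).$$
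- *(b) Approximation within $1+\eta$ is NP-hard, where $\eta>0$ is an absolute constant.*
- *(c) For every $\epsilon\in(0,1/e)$ there is an $h$, independent of $\ell$, with the following property. If $\mathcal F$ contains all $K_h$-minor-free graphs, it is NP-hard to distinguish $N_{\rm i}(\ell)=N_{\rm M}$ from $N_{\rm i}(\ell)>(1+1/e-\epsilon)N_{\rm M}$, even when $N_{\rm i}(\infty)=N_{\rm M}$.*

*(iv) If $\mathcal F$ contains all graphs, the ratio $2+\ln N$ is achievable in polynomial time. For every fixed $\epsilon\in(0,1)$ the ratio $(1-\epsilon)\ln N$ is NP-hard, even for acyclic networks with $N_{\rm i}(\infty)=1$.*

*All hardness statements hold for networks without self-loops.*

Exactly one of the four cases applies to each class. Parts (i), (ii) and (iv) adapt established techniques for domination and covering problems. Part (iii) is the main contribution.

## 4 Approximate algorithms

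For unrestricted networks, greedy set cover [21] gives a dominating set $X$ with $|X|\le(1+\ln N)N_{\rm DS}$. By Eqs. (1) and (2), its completion has size at most $(2+\ln N)N_{\rm i}(\ell)$, as claimed in part (iv).

The other approximations repeatedly improve a known valid set.

**Lemma 1.** *Let $B\ge1$ and $0<\delta\le1/2$. Suppose a procedure turns every valid set $D$ into a valid set of size at most $B+\delta|D|$. Then $1+\lceil\log_2N\rceil$ applications, starting from $D=V$, give a valid set of size at most $(1+3\delta)B$.*

*Proof.* After $n$ applications the size is at most $B/(1-\delta)+\delta^nN$. For the stated $n$, this is at most $(1+2\delta)B+\delta$. ∎

We also need to cut a graph into simple pieces. The next lemma is a variant of the decomposition of Fomin, Lokshtanov, Raman and Saurabh [17]. Section S1 proves it by their recursion.

**Lemma 2.** *In either case of (T3), for every $\delta\in(0,1]$ there is a constant $t$ with the following property. Given a graph $F$ and an $r$-cover $D$, one can find a vertex set $Y$ with $|Y|\le\delta|D|$ such that each component of $F-Y$ lies in an induced subgraph of $F$ having an $r$-cover of size at most $t$. The running time is polynomial, with exponent independent of $\delta$.*

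For $r=0$, the conclusion says that the components have at most $t$ vertices.

### 4.1 Networks excluding a planar or an apex minor

For fixed $\ell$, validity is a monadic second-order property. Part (i) therefore follows from (T1) and (T2).

Now suppose that an apex minor is excluded, and let $D$ be valid. Then $D$ is an $\ell$-cover of $\bar G$. Lemma 2 and (T3) give a set $Y$ with $|Y|\le\delta|D|$ such that the treewidth of $G-Y$ is bounded in terms of $\delta$.

Mark the nodes that $Y$ dominates in $G$. Using (T2), find a smallest $S'\subseteq V\setminus Y$ that satisfies the matching condition in $G-Y$ and dominates all unmarked nodes in $G-Y$. Then $S'\cup Y$ is valid in $G$.

To bound its size, take an optimal set $S^*$ and its matching. Add to $S^*\setminus Y$ the at most $|Y|$ nodes outside $Y$ that are matched by a link leaving $Y$. The resulting set satisfies the matching condition in $G-Y$. It also dominates the unmarked nodes there, because any path of length at most $\ell$ to an unmarked node avoids $Y$. Hence

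$$|S'\cup Y|\le N_{\rm i}(\ell)+2\delta|D|.$$

For $\delta\le1/4$, Lemma 1 gives the ratio $1+6\delta$ in time $f(\delta)N^{O(1)}$. This is the scheme of part (ii).

### 4.2 Splitting the dominating set problem

For a general excluded minor this approach fails. A large grid with one extra node pointing to all grid nodes can have a valid set of size one, and deleting a few nodes does not make its treewidth bounded. We therefore split only the domination condition and keep the matching condition global. The contraction of cells around a dominating set, used below, is familiar from distributed algorithms [22].

**Lemma 3.** *Fix $h$, $\ell$ and $\delta\in(0,1]$. There are a constant $t$ and a polynomial-time algorithm with the following property. Given a network with $K_h$-minor-free underlying graph and a dominating set $D$, it returns a set $Z$ and a partition $U_1,\dots,U_p$ of the nodes not dominated by $Z$, such that*

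- *(a) $|Z|\le\delta|D|$;*
- *(b) each $U_j$ can be dominated by at most $t$ nodes;*
- *(c) no node dominates members of two different sets $U_j$.*

*Proof.* Order $\bar G$ using (T5) with $r=4\ell+1$. Let $Z_0$ consist of the nodes that belong to $\mathrm{WR}_r(a)$ for more than $2w/\delta$ nodes $a\in D$. Double counting gives $|Z_0|\le\delta|D|/2$. Put
$$F=\bar G-Z_0,\qquad D_0=D\setminus Z_0,\qquad \Delta=\lceil2w^2/\delta\rceil.$$

If $a,a'\in D_0$ are joined in $F$ by a path of length at most $r$, its least vertex lies in $(\mathrm{WR}_r(a)\cap\mathrm{WR}_r(a'))\setminus Z_0$. So at most $\Delta$ members of $D_0$, including $a$ itself, are within distance $r$ of $a$ in $F$.

Grow a breadth-first forest in $F$ from the roots $D_0$ to depth $2\ell$. Contract each tree to its root and delete the vertices outside the forest. This gives a $K_h$-minor-free graph $H$ on $D_0$. Adjacent vertices of $H$ are within distance $4\ell+1$ in $F$, so closed neighborhoods in $H$ have at most $\Delta$ vertices.

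Apply Lemma 2 to $H$ with its $0$-cover $D_0$. We obtain $Y\subseteq D_0$ with $|Y|\le\delta|D|/(2\Delta^{4\ell})$ such that the components of $H-Y$ have at most $t$ vertices, for a constant $t$. Let $Y'$ be the set of vertices within distance $4\ell$ of $Y$ in $H$, and put $Z=Z_0\cup Y'$. Since $|Y'|\le\Delta^{4\ell}|Y|$, property (a) holds.

Let $u$ be a node not dominated by $Z$. Every directed path of length at most $\ell$ ending at $u$ avoids $Z$. Choose a node $a(u)\in D$ dominating $u$; necessarily $a(u)\in D_0\setminus Y'$. Group the nodes $u$ by the component of $H-Y$ containing $a(u)$. This partition satisfies (b).

Suppose that $x$ dominates two such nodes $u$ and $u'$. Ignoring directions, we get a walk in $F$ of length at most $4\ell$ that visits $a(u),u,x,u',a(u')$. Each of its vertices is within distance $2\ell$ of one end, and so belongs to the forest. The walk therefore projects to a walk of length at most $4\ell$ from $a(u)$ to $a(u')$ in $H$. The projected walk avoids $Y$, because $a(u)\notin Y'$. Thus $u$ and $u'$ are in the same part, which proves (c). ∎

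### 4.3 Local search for the matching problem

We must now choose a dominating set for each part so that the union $A$ has small $|A|-\rho(A)$. We use the colored potential of Buchbinder and Feldman [23], which builds on Filmus and Ward [24]. That a linear term can be carried through such an argument without loss is due to Sviridenko, Vondrák and Ward [25]; see also Li [26]. We give a direct proof of the case we need.

**Lemma 4.** *Let $W_1,\dots,W_p\subseteq V$ be disjoint, and let $\mathcal A_j$ be a nonempty, explicitly listed family of subsets of $W_j$. Fix an integer $m\ge1$ and put $\theta=1+1/m$. In polynomial time one can choose sets $A_j\in\mathcal A_j$ whose union $A$ satisfies*

$$\kappa(A)\le\kappa(O)+\theta^{-m}N_{\rm M}$$

*for every union $O$ of sets $O_j\in\mathcal A_j$, $j=1,\dots,p$.*

*Proof.* A state assigns to each $j$ a set $A_j\in\mathcal A_j$ and a color $\chi_j\in\{1,\dots,m\}$. For a set $J$ of colors, let $L_J$ be the union of the $A_j$ with $\chi_j\in J$. Let $\bar\rho_k$ be the average of $\rho(L_J)$ over all $J$ of size $k$, so that $\bar\rho_0=0$ and $\bar\rho_m=\rho(A)$. Define

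$$\Phi=\sum_{k=1}^m\frac{\theta^{k-m-1}}{k}\,\bar\rho_k-|A|.$$

Start from any state, and change one pair $(A_j,\chi_j)$ whenever this increases $\Phi$. The values of $\Phi$ have magnitude $O(mN)$ and a common denominator depending only on $m$. The search therefore stops in polynomial time.

In the final state, consider replacing $(A_j,\chi_j)$ by $(O_j,i)$. By monotonicity and submodularity, the change in $\rho(L_J)$ is at least

$$\mathbf 1_{i\in J}\big[\rho(L_J\cup O_j)-\rho(L_J)\big]-\big[\rho(L_J)-\rho(L_J\setminus A_j)\big].$$

The same properties, together with the disjointness of the $A_j$, give

$$\sum_j\big[\rho(L_J\cup O_j)-\rho(L_J)\big]\ge\rho(O)-\rho(L_J)$$

and, for each color $c\in J$,

$$\sum_{j:\chi_j=c}\big[\rho(L_J)-\rho(L_J\setminus A_j)\big]\le\rho(L_J)-\rho(L_{J\setminus\{c\}}).$$

Indices with $\chi_j\notin J$ cause no loss. Thus the change in $\bar\rho_k$, summed over $j$ and averaged over $i$, is at least

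$$\frac km\big(\rho(O)-\bar\rho_k\big)-k\big(\bar\rho_k-\bar\rho_{k-1}\big).$$

None of these replacements increases $\Phi$, so

$$0\ge\sum_{k=1}^m\theta^{k-m-1}\Big(\frac{\rho(O)}m-\theta\bar\rho_k+\bar\rho_{k-1}\Big)-|O|+|A|.$$

The terms containing $\bar\rho$ telescope to $-\rho(A)$, and the coefficients of $\rho(O)$ sum to $1-\theta^{-m}$. Hence

$$|A|-\rho(A)\le|O|-\rho(O)+\theta^{-m}\rho(O).$$

Equation (2) and $\rho(O)\le N_{\rm M}$ finish the proof. ∎

### 4.4 Performance of the algorithm

We can now prove part (iii)(a). Fix a positive rational $\delta\le\min\{\epsilon/11,1/2\}$, and choose $m$ with $(1+1/m)^{-m}\le1/e+\delta$. Given a valid set $D$, one round has four steps.

1. Compute $Z$ and $U_1,\dots,U_p$ by Lemma 3. Let $W_j$ be the set of nodes that dominate some member of $U_j$. These sets are disjoint by Lemma 3(c).
2. List the family $\mathcal A_j$ of all subsets of $W_j$ that dominate $U_j$ and have size at most $t/\delta$. It has polynomial size, and it is nonempty by Lemma 3(b).
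3. Compute $A$ by Lemma 4.
4. Return the completion of the dominating set $A\cup Z$.

Let $S^*$ be a minimum valid set. Then $S^*\cap W_j$ dominates $U_j$. If $|S^*\cap W_j|\le t/\delta$, put $O_j=S^*\cap W_j$. Otherwise choose $O_j\in\mathcal A_j$ with $|O_j|\le t<\delta|S^*\cap W_j|$. The union $O$ satisfies $|O\setminus S^*|\le\delta|S^*|$, so Eq. (3) gives

$$\kappa(O)\le\kappa(O\cup S^*)=|O\cup S^*|\le(1+\delta)N_{\rm i}(\ell).$$

By Eqs. (1) and (3) and Lemma 4, the returned set has size

$$\kappa(A\cup Z)\le\kappa(A)+|Z|\le(1+2\delta)N_{\rm i}(\ell)+\frac{N_{\rm M}}e+\delta|D|.$$

Apply Lemma 1 with $B=(1+2\delta)N_{\rm i}(\ell)+N_{\rm M}/e\le3N_{\rm i}(\ell)$. The final size is at most $(1+11\delta)N_{\rm i}(\ell)+N_{\rm M}/e$, as required. ∎

## 5 Hardness results

We reduce from four problems.

- **(H1)** For every $\alpha\in(0,1)$, set cover on instances of size $n$ is NP-hard to approximate within $(1-\alpha)\ln n$ [27, 28].
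- **(H2)** For some $\eta_0>0$, vertex cover on cubic graphs is NP-hard to approximate within $1+\eta_0$ [29].
- **(H3)** Satisfiability is NP-complete for formulas whose variable–clause incidence graph is planar and whose variables occur at most three times each [30].
- **(H4)** A label cover instance consists of a bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge. An assignment $\sigma$ satisfies $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. For every $\beta\in(0,1)$ there is a $d$ such that it is NP-hard to distinguish fully satisfiable instances from those in which at most a $\beta$ fraction of the edges can be satisfied. This holds for biregular graphs with all degrees and alphabet sizes between $1$ and $d$ [31, 32].

All reductions use the same gadget. A *probe attached to* a node set $Q$ is a new path $q_0\to q_1\to\dots\to q_\ell$, together with a link from each node of $Q$ to $q_1$. Any other link entering a node of the probe must end at $q_0$. Thus $q_\ell$ is dominated exactly by the nodes of the probe and of $Q$. Any node with a link to $q_0$ dominates $q_0,\dots,q_{\ell-1}$.

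### 5.1 Number of input nodes

**Unrestricted networks.** Take a set cover instance of size $n$ with optimum $\tau$. Create a node for each set and, for each element, a probe attached to the sets containing it. Add a source $z$ with links to all set nodes and all nodes $q_0$. Finally, add links so that one directed path runs through $z$, the set nodes, and then the probes in turn.

Every link points forward along this spanning path, so the network is acyclic and $N_{\rm i}(\infty)=1$. The node $z$ together with any set cover is valid. Conversely, a valid set $S$ contains $z$. Removing $z$ and replacing each probe node by a set containing the corresponding element gives a cover of size at most $|S|-1$. Hence $N_{\rm i}(\ell)=1+\tau$, while $N=O(\ell n)$.

Suppose the ratio $(1-\epsilon)\ln N$ were achievable. Instances with $\tau\le4/\epsilon$ can be solved by enumeration. For the others and large $n$, we would find a cover of size at most

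$$(1-\epsilon)(1+\epsilon/4)\,\tau\ln N\le(1-\epsilon/2)\,\tau\ln n.$$

By (H1), this completes part (iv).

**Networks with an excluded minor.** We pass through an auxiliary problem. A *choice instance* consists of a finite set $R$ of labels and *groups* $\mathcal A_1,\dots,\mathcal A_p$, each a nonempty list of nonempty subsets of $R$. A choice of one set $A_j$ from each group has value

$$\sum_j|A_j|+\Big|R\setminus\bigcup_jA_j\Big|.$$

Let $\mathrm{opt}$ be the least value. The *width* of the instance is $\max_j\sum_{A\in\mathcal A_j}|A|$.

**Lemma 5.** *Fix $s$ and $\ell$. From a choice instance of width at most $s$, one can construct in polynomial time a network $G$ without self-loops such that:*

- *(a) $N_{\rm i}(\infty)=N_{\rm M}=1+|R|$ and $N_{\rm i}(\ell)=1+\mathrm{opt}$. Every valid set $S$ yields, in polynomial time, a choice of value at most $|S|-1$.*
- *(b) $\bar G$ has no $K_{3s+6}$ minor.*
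- *(c) If each group consists of two sets, one of them a singleton, then $\bar G$ is an apex graph.*

The proof is in Sec. S2. It rests on the fact that a matching uses the incoming and the outgoing links of a node independently. Two alternating paths can therefore cross at a node without interacting.

To prove part (iii)(b), take a cubic graph with edge set $L$ and minimum vertex cover size $\tau$. Let $R=L\cup\{*\}$. The group of a vertex consists of $\{*\}$ and the set of its three incident edges.

Given a choice, let $T$ be the set of vertices choosing $\{*\}$, and let $b$ count the edges with no endpoint in $T$. Each such edge contributes 2 to the value, and each other edge contributes 1. The value is therefore $|L|+b+\max\{|T|,1\}$. We can extend $T$ to a vertex cover of size at most $|T|+b$, and taking $T$ to be a minimum cover gives value $|L|+\tau$. Hence $\mathrm{opt}=|L|+\tau$.

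Since $|L|\le3\tau$, Lemma 5 gives an apex network with $N_{\rm i}(\ell)=1+|L|+\tau\le5\tau$. A valid set within $1+\eta$ of the optimum yields a vertex cover of size at most $(1+5\eta)\tau$. By (H2), part (iii)(b) holds with $\eta=\eta_0/5$.

### 5.2 Cost of the LCC constraint

Many of the real networks examined in Ref. [4] have $C(\ell)=0$. We show that this situation is hard to recognize.

**Planar acyclic networks.** Deciding whether $C(\ell)=0$ is in NP, because $N_{\rm i}(\infty)$ can be computed and validity can be checked in polynomial time.

Take a formula as in (H3), with $n$ variables and $m$ clauses. For each variable $v$, create a source with links to two literal nodes $v$ and $\bar v$. For each clause, create a probe attached to its literals and a private source with a link to $q_0$.

The network is acyclic. It is also planar. A variable has at most three incidence edges, so its positive edges are consecutive in the cyclic order around it. Its vertex can thus be split into two literal nodes with the source between them.

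Every matching leaves unmatched all $n+m$ sources and at least one literal of each variable. Conversely, the sources together with any one literal per variable satisfy the matching condition and reach every node. Thus $N_{\rm i}(\infty)=2n+m$, and the possible input sets of this size correspond to truth assignments. The sources dominate everything except the last nodes of the probes. Such an input set is therefore valid exactly when its assignment satisfies every clause. This completes part (ii).

**The constant $1+1/e$.** We encode label cover as a choice instance using Feige's construction for maximum coverage [32]. Choose an integer $k>2/\epsilon$ and then $\beta>0$ such that

$$(1-k^2\beta)(1-1/k)^k\ge1/e-\epsilon/2.$$

Take an instance of (H4) with this $\beta$. Let $R$ consist of all tuples $(y,x_1,\dots,x_k,g)$, where $y\in Y$, the $x_i$ are neighbors of $y$ (repetition allowed), and $g:\Sigma_Y\to\{1,\dots,k\}$. For each $x\in X$ and $i\in\{1,\dots,k\}$, form a group that contains, for each $a\in\Sigma_X$, the set

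$$\{(y,x_1,\dots,x_k,g)\in R:\ x_i=x,\ g(\pi_{xy}(a))=i\}.$$

The width is at most $s=d^{k+1}k^d$, which depends only on $\epsilon$.

A choice amounts to $k$ assignments $\sigma_1,\dots,\sigma_k$ on $X$. For a uniformly random tuple in $R$, write $\lambda_i=\pi_{x_iy}(\sigma_i(x_i))$. The number of chosen sets containing the tuple is the number of indices $i$ with $g(\lambda_i)=i$. Its mean is 1, so the sizes of the chosen sets always sum to $|R|$.

If the instance is satisfiable, let every $\sigma_i$ be the same satisfying assignment. Then all $\lambda_i$ coincide, every tuple is covered exactly once, and $\mathrm{opt}=|R|$.

Suppose instead that at most a $\beta$ fraction of the edges can be satisfied, and fix any choice. For $i\ne i'$, use $\sigma_i$ on $X$ and give each $y$ the symbol $\pi_{x'y}(\sigma_{i'}(x'))$ of a random neighbor $x'$. By regularity, the expected fraction of satisfied edges equals $\Pr[\lambda_i=\lambda_{i'}]$, which is therefore at most $\beta$.

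So the $\lambda_i$ are pairwise distinct with probability at least $1-k^2\beta$. In that event the values $g(\lambda_i)$ are independent and uniform, and the tuple is uncovered with probability $(1-1/k)^k$. Consequently,

$$\mathrm{opt}\ge(1+1/e-\epsilon/2)|R|.$$

Apply Lemma 5 and put $h=3s+6$. In the first case $N_{\rm i}(\ell)=N_{\rm M}$. In the second, $N_{\rm M}>|R|\ge k>2/\epsilon$ gives

$$N_{\rm i}(\ell)\ge(1+1/e-\epsilon/2)N_{\rm M}-1>(1+1/e-\epsilon)N_{\rm M}.$$

This proves part (iii)(c) and completes the proof of Theorem 1. ∎

## 6 Conclusion

For a fixed bound on the longest control chain, the minimum input problem has four regimes across minor-closed classes, and they are distinct unless P = NP. The matching condition contributes hardness of its own. It rules out the approximation schemes that domination alone admits under an excluded minor, and the resulting threshold over all such classes is exactly $1+1/e$.

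These are worst-case statements about the number of inputs, and they do not bound control energy. The exponent in the running time of part (iii)(a) depends on the excluded minor, on $\ell$ and on $\epsilon$, so that algorithm is not a practical replacement for leaf removal. We have not determined the best constant for an individual class such as the apex graphs. Fixing $\ell$ is necessary for the scheme in part (ii) unless P = NP, as Sec. S3 shows. Whether it is necessary in part (iii)(a) remains open.

# Supplementary Information

## S1 Cutting a graph with a small cover

*Proof of Lemma 2.* Put $k=|D|$. By (T3) and (T4), we can compute a tree decomposition whose bags have size at most $ck^{3/5}$, for a constant $c\ge1$. The standard balanced-bag argument gives sets $V_1,V_2$ covering the vertices of $F$ such that:

- no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$;
- each of these two differences contains at most $2k/3$ members of $D$;
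- $s=|V_1\cap V_2|\le ck^{3/5}$.

Choose $t$ so that $100cx^{3/5}\le\delta x$ for all $x\ge t/3$. If $k\le t$, return the empty set. Otherwise put $V_1\cap V_2$ into $Y$ and recurse on each $F[V_i]$ with

$$D_i=(D\cap V_i)\cup(V_1\cap V_2).$$

This is an $r$-cover, because a path from $V_i$ to $D$ meets $V_1\cap V_2$ before it can leave $V_i$. The sizes $k_i=|D_i|$ satisfy

$$k/3\le k_i\le 2k/3+s\le3k/4,\qquad k_1+k_2\le k+2s.$$

The recursion is binary with depth at most $1+\log_{4/3}k$, which gives the running time. Each component of $F-Y$ lies in the graph of a terminal call.

We show by induction that $|Y|\le\delta k-100ck^{3/5}$ whenever $k\ge t/3$. For $k\le t$ this holds by the choice of $t$. For $k>t$, the inequality $200\cdot3^{-3/5}>103$ gives

$$|Y|\le s+\delta(k+2s)-200c(k/3)^{3/5}\le\delta k+(3-103)ck^{3/5}.$$

Finally, $Y$ is empty if $k<t/3$. ∎

## S2 Realizing choice instances as networks

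We first build a planar network that carries labels to prescribed positions.

**Lemma 6.** *Given a finite set $R$ and a sequence $u_1,\dots,u_n$ of its elements, one can construct in polynomial time a network $G_0$ without self-loops, disjoint nonempty node sets $P_u$ for $u\in R$, and distinct nodes $x_i\in P_{u_i}$, called ports, such that:*

- *(a) $\bar G_0$ can be drawn in a disc without crossings, with $x_1,\dots,x_n$ on the boundary in this order;*
- *(b) exactly $|P_u|-1$ nodes have a link into $P_u$;*
- *(c) for any choice of one node from each $P_u$, some matching leaves exactly these nodes unmatched;*
- *(d) if every label occurs in the sequence, every node is reachable from a port.*

*Proof.* Begin with one isolated node of each label. We maintain an ordered list of boundary nodes, the *frontier*. Initially it contains the nodes whose labels occur in the sequence. Two operations extend the network.

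**Copy.** For a frontier node $a$, create an unlabeled node $b$ and a node $a'$ with the label of $a$. Add the links
$$b\to a,\qquad b\to a',\qquad a'\to b,$$
and insert $a'$ next to $a$ in the frontier.

**Swap.** For consecutive frontier nodes $a_1,a_2$ with labels $u\ne v$, create unlabeled nodes $b,b'$, nodes $c,a_1'$ with label $u$, and a node $a_2'$ with label $v$. Add the links
$$b\to a_1,\quad b\to c,\qquad b'\to c,\quad b'\to a_1',\qquad c\to a_2,\quad c\to a_2',$$
together with $a_2'\to b$ and $a_1'\to b'$. Replace $(a_1,a_2)$ in the frontier by $(a_2',a_1')$.

At most $n$ copies and $n^2$ swaps produce the label sequence $u_1,\dots,u_n$. The final frontier nodes are the ports, and $P_u$ is the set of all nodes with label $u$.

A copy adds a pendant path to the underlying graph, which can be drawn along the boundary. For a swap, draw the new edges as straight segments in a square, with

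$$a_1=(0,0),\quad a_2=(4,0),\quad a_2'=(0,4),\quad a_1'=(4,4),$$
$$b=(1,1),\quad c=(2,2),\quad b'=(3,3).$$

The segments meet only at common endpoints. Gluing the bottom side of the square to the boundary arc between $a_1$ and $a_2$ gives a disc with the new frontier in the correct order. This proves (a).

Call the nodes $b,b',c$ *forks*. Each fork has exactly two outgoing links, and their heads have the same label. Regard the fork as an edge between these heads. The edges so obtained form a tree on each $P_u$: a copy adds the pendant edge $aa'$, and a swap adds the pendant path $a_1ca_1'$ and the pendant edge $a_2a_2'$. Only forks have links into labeled nodes, so (b) follows.

For (c), root each tree at its chosen node, and let each fork match the endpoint farther from the root. This matches all other labeled nodes. The links $a'\to b$, $a_2'\to b$ and $a_1'\to b'$ match all unlabeled nodes. Their tails are distinct and are not forks, so the combined set of links is a matching.

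Finally, after either operation, the new frontier reaches all new nodes and the old frontier. Induction gives (d). ∎

*Proof of Lemma 5.* Apply Lemma 6 with one port of label $u$ for each occurrence of $u$ in a listed set, keeping the ports of each group consecutive. For each group, and each way of picking one port from each of its sets, attach a probe to the picked ports. There are at most $2^s$ probes per group.

Close each probe into a cycle with the link $q_\ell\to q_0$. Add a source $z$, the *hub*, with links to every node of $G_0$, to every $q_0$, and to one new node $z'$. This is the network $G$.

**Proof of (a).** Consider any matching of $G$. If all of $P_u$ is matched, Lemma 6(b) forces the hub to match a node of $P_u$. This can happen for at most one label, and then $z'$ is unmatched. Therefore

$$\text{for every }R'\subseteq R,\text{ at least }|R'|\text{ nodes of }\{z'\}\cup\bigcup_{u\in R'}P_u\text{ are unmatched.}\tag{4}$$

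Conversely, combine a matching from Lemma 6(c) with the probe cycles and the link $z\to z'$. This leaves unmatched only $z$ and one prescribed node of each $P_u$. Since $z$ is always unmatched and reaches every node, $N_{\rm i}(\infty)=N_{\rm M}=1+|R|$.

Given a choice, let $S$ consist of $z$, the ports of the chosen sets, and one node of $P_u$ for each uncovered label $u$. This set meets every $P_u$, so it satisfies the matching condition. The hub dominates everything except the nodes $q_\ell$, and each probe is attached to a port of a chosen set. Hence $S$ is valid and $N_{\rm i}(\ell)\le1+\mathrm{opt}$.

Now let $S$ be any valid set. Let $X$ consist of the ports in $S$, together with one attached port for each probe that meets $S$. Every probe has an attached port in $X$, because its last node is dominated. If every set of some group had a port outside $X$, the probe attached to those ports would contradict this. So each group has a set $A_j$ whose ports all lie in $X$.

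At least $\sum_j|A_j|$ nodes of $S$ are ports of these chosen sets or lie in probes. Let $R'=R\setminus\bigcup_jA_j$. By Eq. (4), at least $|R'|$ nodes of $S$ lie in $\{z'\}\cup\bigcup_{u\in R'}P_u$. These two collections are disjoint, and neither contains $z\in S$. The choice therefore has value at most $|S|-1$.

**Proof of (b).** Let $F$ be $\bar G_0$ with edges added between consecutive ports. It is still drawn in the disc without crossings. Let $F^+$ be obtained by also making the ports of each group a clique.

Consider the branch sets of a complete minor of $F^+$, that is, disjoint connected vertex sets that are pairwise adjacent. Those containing no port form a complete minor of the planar graph $F$, so there are at most four of them.

Each remaining branch set can be partitioned into pieces that are connected in $F$ and contain exactly one port each. Contract these pieces to their ports in $F$, and delete all other vertices that are not ports. The resulting graph $Q$ is outerplanar, because $F$ stays planar when a new vertex is joined to all ports. Let $Q^+$ be $Q$ with the group cliques added. The branch sets containing ports give a complete minor of $Q^+$.

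The ports of each group are connected in $Q$. Contracting every group gives an outerplanar graph, which has a tree decomposition with bags of size at most 3. Replacing each group by its ports gives a tree decomposition of $Q^+$ with bags of size at most $3s$. Hence at most $3s$ branch sets contain ports, and $F^+$ has no $K_{3s+5}$ minor.

Each probe adds a vertex $q_1$ adjacent to a clique of at most $s$ ports, and then a cycle or an edge attached at $q_1$. Gluing $K_{3s+5}$-minor-free graphs along a clique preserves that property. So $\bar G-z$ has no $K_{3s+5}$ minor, and $\bar G$ has no $K_{3s+6}$ minor.

**Proof of (c).** In each group, place the port of the singleton first. The nodes $q_1$ of the group's probes join this port to each of the others by paths of length two. Draw these paths as nested arcs outside the disc, and draw the rest of each probe next to its $q_1$. Different groups occupy disjoint boundary intervals, so $\bar G-z$ is planar. ∎

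## S3 Planar networks with unbounded chain length

**Proposition 1.** *If $\ell$ is part of the input, approximating $N_{\rm i}(\ell)$ within $1+\eta_0/18$ is NP-hard on planar networks, where $\eta_0$ is the constant in (H2).*

*Proof.* Take the choice instance of Sec. 5.1 for a cubic graph with $n$ vertices. Build the network of Sec. S2 with $\ell$ equal to the number of nodes of $G_0$. It has polynomial size, $4n$ ports and $3n$ probes.

Delete $z$ and $z'$. For each node $y$ that is a port or the first node of a probe, add a private source $z_y$ with links to $y$ and to a new node $z_y'$. The network is now planar. By Lemma 6(d), the $7n$ sources dominate everything except the last nodes of the probes.

If all of $P_u$ is matched, some $z_y$ matches a node of $P_u$, and $z'_y$ is unmatched. Different labels use different sources. Equation (4) thus holds with $\{z'\}$ replaced by the set of all $z_y'$.

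The rest of the proof of Lemma 5(a) applies with the $7n$ sources in place of $z$. Every valid set $S$ yields a choice of value at most $|S|-7n$, and

$$N_{\rm i}(\ell)=7n+|L|+\tau\le18\tau,$$

because $n\le2\tau$ and $|L|\le3\tau$. An approximation within $1+\eta_0/18$ would therefore give a vertex cover of size at most $(1+\eta_0)\tau$. ∎
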